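# Factored Bandits: A Short Analysis of Temporary Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zimmert and Seldin on factored bandits, which bounds how often their Temporary Elimination Module plays a suboptimal arm. The algorithm and the assumptions are unchanged, and no constant gets worse. A random pairing of the plays in a phase reduces the concentration argument to fair coin flips. A single random variable then accounts for all failures of the confidence bounds, and one pathwise inequality covers both factored and dueling bandits. We also recover both regret bounds and show that the additive term in the factored bound can be dropped.

## 1 Introduction

We revisit *factored bandits*, the model of Zimmert and Seldin [1] in which an action is a tuple of atomic actions and only the reward of the whole tuple is observed. For example, the sender of a newsletter picks (1) a subject line and (2) an hour of delivery, and sees whether the message is opened. The two choices may interact in an unknown way, provided that one subject line is best at every hour and one hour is best for every subject line.

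The Temporary Elimination Algorithm (TEA) of [1] assigns a Temporary Elimination Module (TEM) to each factor. A module plays its active arms in random order and suspends those that lose a pairwise comparison. Three features complicate the analysis: positions within a phase are sampled without replacement, two arms may be played unequally often, and suspended arms may return. The original proof uses four auxiliary lemmas and an analysis in three cases.

We deal with the first two features together, by matching plays of the best arm with plays of its competitor at random. The order within each matched pair is then a fair coin flip. For the third feature we use that the confidence bounds widen with time. On every sample path, their failures are therefore confined to an initial interval of rounds.

This paper contributes the following:

1. A complete proof of the main theorem of [1] (Theorem 1 there) from one short lemma and Ville's inequality.
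2. Slightly smaller constants, obtained by the same argument for factored and dueling bandits.
3. A regret bound for factored bandits with no additive term.

Sections 2 and 3 recall the model and the algorithms. Section 4 states the main theorem and derives the regret bounds. Section 5 compares our argument with earlier ones, and Section 6 concludes. The full proof of the main theorem is in Appendices A and B.

## 2 Problem Setting

### 2.1 Factored bandits

The action set is a product $\mathcal A^1\times\dots\times\mathcal A^L$ of finite sets of *atomic arms*. In round $t$ the learner plays $\mathbf A_t$ and receives $r_t=\mu(\mathbf A_t)+\eta_t$, a fresh draw from the reward distribution of $\mathbf A_t$. The means lie in $[-1,1]$. Conditionally on the past and on the learner's random choices so far, the noise satisfies $\mathbb E[e^{\lambda\eta_t}]\le e^{\lambda^2/2}$ for all real $\lambda$.

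From the viewpoint of factor $\ell$, the tuple $\mathbf b$ of arms played in the other factors is called the *reference*.

**Definition 1 (uniform identifiability [1]).** An arm $a_\ell^*\in\mathcal A^\ell$ is uniformly identifiable if every other $a\in\mathcal A^\ell$ has a positive gap
$$\Delta_\ell(a):=\min_{\mathbf b}\big(\mu(a_\ell^*,\mathbf b)-\mu(a,\mathbf b)\big).$$

Every factor is assumed to have such an arm, and we put $\mathbf a^*=(a_1^*,\dots,a_L^*)$. The pseudo-regret is $\operatorname{Reg}_T=\mathbb E\sum_{t\le T}(\mu(\mathbf a^*)-\mu(\mathbf A_t))$. For every action $\mathbf a$,
$$\sum_\ell\Delta_\ell(a_\ell)\le\mu(\mathbf a^*)-\mu(\mathbf a)\le\kappa\sum_\ell\Delta_\ell(a_\ell).\tag{1}$$
The left inequality follows by changing one coordinate at a time. The constant $\kappa$ is any number for which the right inequality always holds.

### 2.2 Dueling bandits

There are $K$ arms with utilities $u(a)$ and a unique best arm $a^*$. The learner plays a pair $(A_t,B_t)$ and observes the indicator $r_t$ that $A_t$ wins. Its mean is $\mu(A_t,B_t)$, where $\mu(a,b)=(1+u(a)-u(b))/2$.

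With the opponent as the reference, the assumptions on means, noise and gaps hold for the first position, with $\Delta(a)=(u(a^*)-u(a))/2\le 1/2$. The regret is $\operatorname{Reg}_T=\mathbb E\sum_{t\le T}(\Delta(A_t)+\Delta(B_t))$.

## 3 Algorithms

The algorithms are those of [1]. TEA runs one TEM per factor in common phases. Phase $s$ starts in round $t_s$, and its length is the size of the largest active set. With $M=\max_\ell|\mathcal A^\ell|$, every phase has at most $M$ rounds. All arms are active in the first phase, so $t_2=M+1$. The modules randomize independently.

**Dueling bandits.** One TEM chooses $A_t$, and $M=K$. Each active arm is played exactly once per phase. The opponents $B_t$ also run through the active set, in an order independent of the module's.

### 3.1 TEM

Consider a module with $K$ arms. Logarithms are natural, and
$$f(x)=(x+1)\log^2(x+1),\qquad c(n,\tau)=\sqrt{12\,n\log\big(2Kf(n)f(\tau)\big)}.$$
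The module stores numbers $D_{i,j}=-D_{j,i}$ and $N_{i,j}=N_{j,i}$, initially zero. It also maintains an active set $\mathcal K_s$ and a subset $\mathcal B_s\subseteq\mathcal K_s$. Both contain all arms when $s=1$. A phase has three parts.

- **Selection** (for $s\ge2$). Arm $i$ *passes* if $D_{j,i}\le c(N_{j,i},t_s)$ for all $j\ne i$. The set $\mathcal K_s$ consists of the arms that pass, or of all arms if none does. Then $\mathcal B_s=\mathcal B_{s-1}\cap\mathcal K_s$, unless this is empty, in which case $\mathcal B_s$ is reset to $\mathcal K_s$.
- **Scheduling.** Each active arm receives one play, and the remaining plays are dealt to $\mathcal B_s$ in round-robin order. Let $n_s(i)$ be the number of plays of arm $i$. These numbers differ by at most one within $\mathcal B_s$. The plays are arranged in uniformly random order.
- **Feedback.** Let $\bar r_s(i)$ be the average reward of arm $i$ in the phase. For active $i,j$ and $m=\min\{n_s(i),n_s(j)\}$, the module adds $m(\bar r_s(i)-\bar r_s(j))$ to $D_{i,j}$ and $m$ to $N_{i,j}$.

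## 4 Analysis

The bound on suboptimal pulls comes first, and both regret bounds follow from it.

### 4.1 Upper bound on suboptimal pulls

Fix a module with $K\ge2$ arms, best arm $a^*$ and gaps $\Delta(a)$. Let $N_t(a)$ be the number of times it plays $a$ in the first $t$ rounds. We take $t\ge2$, since the bound of [1] is undefined at $t=1$. For $a\neq a^*$ put
$$z=\frac{48}{\Delta(a)^2},\qquad y=\log(2Kt\log^2t),\qquad h_t(a)=z\big(y+2\log(6zy)\big).$$
From $\Delta(a)\le2$ and $K,t\ge2$ we get
$$z\ge12,\qquad y\ge\max\{1,\log t,\log K\},\qquad h_t(a)\ge z(y+8)\ge108.\tag{2}$$

**Theorem 1.** *There are constants $C(a)\le M$, independent of $t$, such that for all $a\ne a^*$ and $t\ge2$,*
$$\mathbb E[N_t(a)]\le\tfrac{12}{5}\,h_t(a)+C(a).$$
*They satisfy $\sum_{a\ne a^*}C(a)\le M\log K+K$. For dueling bandits, $C(a)\le1$.*

Since $6zy\le(zy)^2$, the theorem gives
$$\mathbb E[N_t(a)]\le\frac{120}{\Delta(a)^2}\left(\log(2Kt\log^2t)+4\log\frac{48\log(2Kt\log^2t)}{\Delta(a)^2}\right)+C(a).$$
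This is Theorem 1 of [1], which has $M\log K+\frac52K$ and $\frac52$ in place of our $M\log K+K$ and $1$.

*Proof sketch (see Appendix B for the full argument).*

**Step 1.** Random pairing yields an exponential supermartingale. It shows that the confidence bounds hold after round $M+W$, where $\mathbb E[W]\le25/8$ and $\mathbb P[W>0]\le1/(3M)$.

**Step 2.** In phases starting after round $M+W$ and by round $t$, the best arm is active, and $a$ is active only if $N_{a^*,a}\le h_t(a)$.

**Step 3.** Counting plays gives, on every sample path,
$$N_t(a)\le2h_t(a)+\mathbb I\{W=0\}\max_s n_s(a)+W+\mathbb I\{W>0\}\,M\big(h_t(a)+2\big).\tag{3}$$

**Step 4.** We take expectations in (3). The second term becomes $C(a)$, and a harmonic sum bounds $\sum_aC(a)$. ∎

### 4.2 Regret bound for factored bandits

**Theorem 2.** *Let $T\ge2$ and $y_\ell=\log(2|\mathcal A^\ell|T\log^2T)$. Then TEA satisfies*
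$$\operatorname{Reg}_T\le\kappa\sum_{\ell=1}^L\sum_{a\ne a_\ell^*}\frac{120}{\Delta_\ell(a)}\left(y_\ell+4\log\frac{48y_\ell}{\Delta_\ell(a)}\right).$$

This is Theorem 2 of [1] without its additive term $\sum_\ell(M\log|\mathcal A^\ell|+\frac52|\mathcal A^\ell|)$.

*Proof.* We may assume $M\ge2$. Let $H=\sum_\ell\sum_{a\ne a_\ell^*}\Delta_\ell(a)h_T(a)$, with $h_T(a)$ computed in the module of $a$. The left inequality in (1) gives $\sum_\ell\max_a\Delta_\ell(a)\le2$. The right inequality and Theorem 1 then give
$$\operatorname{Reg}_T\le\kappa\Big(\tfrac{12}5H+2M(\log M+1)\Big).$$
By (2), a largest factor alone contributes at least $24(M-1)(\log M+8)$ to $H$. Moreover $(M-1)(\log M+8)\ge M(\log M+1)$, because $7M\ge\log M+8$. Hence $2M(\log M+1)\le H/10$ and $\operatorname{Reg}_T\le\frac52\kappa H$. The claim follows from $6zy_\ell\le(48y_\ell/\Delta_\ell(a))^2$. ∎

### 4.3 Dueling bandits

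**Theorem 3** ([1, Theorem 3]). *For dueling bandits, TEA satisfies $\operatorname{Reg}_T\le\mathcal O\big(\sum_{a\ne a^*}\log(T)/\Delta(a)\big)+\mathcal O(K)$.*

*Proof.* If $T<K$, the regret is at most $K$. Otherwise $y=\mathcal O(\log T)$ at $t=T$. Either $N_T(a)\le T\le zy$, or $zy<T$ and $h_T(a)\le z(y+2\log(6T))$. In both cases $\mathbb E[N_T(a)]=\mathcal O(\log(T)/\Delta(a)^2)$, using Theorem 1 in the second. In a completed phase an arm occurs equally often in the two positions, so $\operatorname{Reg}_T\le\sum_{a\ne a^*}\Delta(a)(2\mathbb E[N_T(a)]+1)$. ∎

## 5 Comparison to Prior Work

### 5.1 The original analysis

The only earlier proof of the main theorem that we know is the one in [1]. We keep its counting ideas: setting aside phases with failed confidence bounds, charging $2$ or $M$ plays to each comparison, and bounding the last phases by a harmonic sum. The union bound over the number of comparisons is also taken from [1], where it is credited to [2, 3]. The simplifications are in three places.

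**Concentration.** Lemma 4 of [1], the longest of the four, reveals a sample without replacement one element at a time. It solves two recursions for the conditional means, combines the resulting coefficients, and estimates their squares by an integral. Lemmas 1 and 3 there then sum within and across phases. Our pairing argument reaches the same variance proxy, $6$ per comparison, without computing any of these coefficients. One application of Ville's inequality replaces the rest.

**Counting.** The original proof uses shifted rewards, two-sided confidence events for each phase, and separate estimates in three cases. We use a one-sided bound on the algorithm's own statistic and the single inequality (3). The variable $W$ is defined through deterministic confidence levels, so no tail bound has to be evaluated at the random time $t_s$.

**Solving for the sample size.** Lemma 2 of [1] inverts an inequality involving $\log f$. We substitute the trivial bound $2N_{a^*,a}\le t$ into that inequality and iterate once.

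Two further details differ. The printed proof uses $\sum_{n\ge1}1/f(n)\le1$, although $1/f(1)>1$ for the $f$ of the algorithm. We use the bound $5/2$. The printed regret proof also omits the factor $\kappa\Delta_\ell(a)$ from the additive term. Section 4.2 keeps this factor and absorbs the term.

### 5.2 Related work

The pairing device is known in statistics. Kim, Balakrishnan and Wasserman [4, Section 6] analyze permuted U-statistics by combining Hoeffding's averaging [5] with Dümbgen's symmetrization by swaps [6]. Lemma 1 below applies this device to the statistic of TEM, and we prove it in full.

Allesiardo, Féraud and Maillard [7] analyze shuffled round-robin elimination under changing means. In their basic algorithm, elimination is permanent and all active arms are played equally often. Work on rank-1 bandits [8, 9] and recent work on dueling bandits [10] concerns other algorithms and does not give Theorem 1.

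## 6 Discussion

We have derived the upper bounds of [1] from one exponential moment inequality and a pathwise count. The proof uses the other factors only through the phase lengths and the references. Theorem 1 therefore remains valid if an adversary chooses the references at the start of each phase, knowing the past but not the module's new random order. The factor $\kappa$ enters only through (1), and our argument does not address whether it can be removed.

## Appendix A: Auxiliary Lemma

For $a\ne a^*$, let $D_s(a)$ and $Q_s(a)$ be the values of $D_{a^*,a}$ and $N_{a^*,a}$ at the start of phase $s$. We omit the argument $a$ when it is fixed. Put
$$m_s=Q_{s+1}-Q_s=\min\{n_s(a^*),n_s(a)\},$$
where inactive arms have no plays.

Let $\mathcal H_s$ be generated by everything before phase $s$, the counts $n_s(\cdot)$, and the references $\mathbf b_t$ of all rounds of phase $s$. Given $\mathcal H_s$, the order of the module's plays in phase $s$ is still uniform.

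**Lemma 1.** *For every $a\ne a^*$ and $\lambda\ge0$,*
$$Z_s=\exp\big(\lambda(\Delta Q_s-D_s)-3\lambda^2Q_s\big)$$
*is a supermartingale with respect to $(\mathcal H_s)$, and $Z_1=1$.*

*Proof.* Condition on $\mathcal H_s$ throughout, and write $m=m_s$ and $X=D_{s+1}-D_s$. We must show that $\mathbb E[e^{\lambda(\Delta m-X)}]\le e^{3\lambda^2m}$. If $m=0$ then $X=0$, so assume $m\ge1$.

Using extra randomness, list the rounds of the phase in which $a^*$ is played in uniformly random order $I_1,I_2,\dots$. Independently, list those of $a$ as $J_1,J_2,\dots$. Set
$$Y=\sum_{k=1}^m(r_{I_k}-r_{J_k}).$$
The average of $Y$ over the two orderings is $m(\bar r_s(a^*)-\bar r_s(a))=X$. By Jensen's inequality, it suffices to prove the bound with $Y$ in place of $X$.

The numbers $p_t=\mu(a^*,\mathbf b_t)\in[-1,1]$ are fixed by $\mathcal H_s$, and $\mu(a,\mathbf b_t)\le p_t-\Delta$. Therefore
$$\Delta m-Y\le\sum_{k=1}^m(p_{J_k}-p_{I_k})+\sum_{k=1}^m(\eta_{J_k}-\eta_{I_k}).$$
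Given the schedule and the lists, the second sum consists of $2m$ distinct noise terms with fixed signs. Integrating them out, latest first, contributes a factor of at most $e^{\lambda^2m}$.

The tuple $(I_1,J_1,\dots,I_m,J_m)$ is uniform among tuples of distinct rounds of the phase. Given the unordered pairs $\{I_k,J_k\}$, their orientations are thus independent fair coins. Averaging over these coins, the first sum contributes
$$\prod_{k=1}^m\cosh\big(\lambda(p_{J_k}-p_{I_k})\big)\le e^{2\lambda^2m},$$
because $\cosh x\le e^{x^2/2}$. The two factors multiply to $e^{3\lambda^2m}$. ∎

## Appendix B: Proof of Theorem 1

We use Ville's inequality [11]: a nonnegative supermartingale with $Z_1=1$ satisfies $\mathbb P[\exists s:Z_s\ge x]\le1/x$ for all $x>0$.

**Step 1: failures of the confidence bounds.** Call an integer $\tau>M$ *bad* if
$$D_s(a)<\Delta(a)Q_s(a)-c(Q_s(a),\tau)\quad\text{for some }a\ne a^*\text{ and some }s\ge2.$$
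Let $W$ be the number of bad integers. Since $c$ increases in $\tau$, the bad integers are exactly $M+1,\dots,M+W$.

Fix $\tau$, $a$ and $n\ge1$, and take $\lambda=c(n,\tau)/(6n)$ in Lemma 1. If the displayed inequality holds at a phase with $Q_s=n$, then
$$Z_s\ge\exp\big(c(n,\tau)^2/(12n)\big)=2Kf(n)f(\tau).$$
We also have
$$\sum_{n\ge1}\frac1{f(n)}\le\frac1{f(1)}+\int_1^\infty\frac{dx}{f(x)}=\frac1{2\log^22}+\frac1{\log2}<\frac52.$$
Ville's inequality and a union bound over $a$ and $n$ give $\mathbb P[\tau\text{ is bad}]\le5/(4f(\tau))$. Consequently,
$$\mathbb E[W]\le\frac{25}8,\qquad\mathbb P[W>0]\le\frac5{4f(M+1)}\le\frac1{3M}.\tag{4}$$
The last inequality says that $f(M+1)\ge15M/4$. It holds for $M\ge2$ because $f(3)>15/2$ and $f'>4$ on $[3,\infty)$.

**Step 2: the number of comparisons.** Call phase $s$ *regular* if $s=1$ or $t_s>M+W$. Fix $a\ne a^*$ and $t\ge2$, and write $h=h_t(a)$. We claim:

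> In a regular phase, $a^*$ is active. If $a$ is also active and $t_s\le t$, then $Q_s\le h$.

This is clear for $s=1$. For $s\ge2$, the integer $t_s$ is not bad, so $-D_s(a')\le c(Q_s(a'),t_s)$ for all $a'\ne a^*$. Thus $a^*$ passes, and hence only arms that pass are active. If $a$ is one of them, then $q=Q_s\geq1$ satisfies
$$\Delta q-c(q,t_s)\le D_s\le c(q,t_s).$$
Squaring $\Delta q\le2c(q,t)$ gives
$$q\le z\log\big(2Kf(q)f(t)\big)\le z\big(y+2\log(2q)\big).\tag{5}$$
Here we used $f(q)\le q^2$, which is $v\le\sinh v$ for $1+q=e^{2v}$. We also used $f(t)\le4t\log^2t$, which follows from $t+1\le1.5t$ and $\log(t+1)\le1.6\log t$.

Each comparison takes two rounds, so $2q\le t\le e^y$. Substituting this into (5) gives $q\le3zy$. Substituting once more gives $q\le z(y+2\log(6zy))=h$, as claimed.

**Step 3: the number of plays.** Let $S$ be the set of regular phases with $t_s\le t$ in which $a$ is active. It contains phase $1$. Let $\sigma=\max S$. By Step 2, $m_s\ge1$ for all $s\in S$, and
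$$\sum_{s\in S\setminus\{\sigma\}}m_s\le Q_\sigma\le h.\tag{6}$$
In particular, $|S|\le h+1$. The irregular phases start in rounds $M+1,\dots,M+W$, so together they occupy at most $W+M$ rounds. Hence we always have
$$N_t(a)\le W+M(h+2).$$

If $W=0$, every phase is regular. Then $a^*$ is always active, so it stays in $\mathcal B_s$ and this set is never reset. The scheduling rule gives $n_s(a)\le n_s(a^*)+1\le2n_s(a^*)$, and so $n_s(a)\le2m_s$. In this case (6) gives
$$N_t(a)\le2h+n_\sigma(a).$$
The two bounds together imply (3).

**Step 4: taking expectations.** Define
$$C(a)=\mathbb E\Big[\mathbb I\{W=0\}\max_{s\ge1}n_s(a)\Big].$$
This constant does not depend on $t$. It is at most $M$, and at most $1$ for dueling bandits. By (3), (4) and $h\ge108$,
$$\mathbb E[N_t(a)]\le2h+C(a)+\frac{25}8+\frac{h+2}3\le\frac{12}5h+C(a).$$

It remains to sum the constants. On a path with $W=0$, the sets $\mathcal B_s$ decrease and contain $a^*$. Number the arms so that $a^*$ comes first and every $\mathcal B_s$ is an initial segment. If the $i$-th arm lies in $\mathcal B_s$, then at least $i$ arms share at most $M$ plays as evenly as possible, so it receives at most $\lceil M/i\rceil$ plays. Otherwise it receives at most one. Therefore
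$$\sum_{a\ne a^*}C(a)\le\sum_{i=2}^K\Big\lceil\frac Mi\Big\rceil\le M\log K+K.\qquad∎$$
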